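\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsthm, amsmath, amsfonts}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dc}{d_{\rm cont}}

\begin{document}
\title{Exact error asymptotics for deep ReLU networks with continuous weight selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How accurately can ReLU networks of fixed width $M$ and growing depth $N$ approximate the unit Lipschitz ball on a segment, if the weights must depend continuously on the function? We prove that for every $M\ge3$ the optimal uniform error is $(1+o(1))/(2M^2N)$. Thus a layer holds $M^2$ freely prescribed function values, which is all that the scaling symmetry of ReLU allows. For slightly larger widths we also find the exact constants for all orders of smoothness, where they are given by the Favard constants, and for Lipschitz functions of several variables.

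\medskip
\noindent
{\bf Keywords: } Continuous nonlinear widths; Exact constants; Deep ReLU networks
\end{abstract}

\section{Introduction}
The continuous nonlinear widths of DeVore, Howard and Micchelli \cite{dhm} limit the accuracy of any model whose parameters are chosen continuously. For some function classes these widths are known exactly. One can then ask what fraction of its parameters a given model really puts to use. We answer this question for deep ReLU networks of a fixed width.

Our main example is the set $B$ of functions $f:[0,1]\to[-1,1]$ with Lipschitz constant at most 1. Continuity of maps on $B$ refers to the uniform norm; the results are the same for the Lipschitz norm. The Borsuk--Ulam argument of \cite{dhm}, applied to piecewise linear functions with $\nu$ equal pieces, gives the following bound.

\begin{theor}[\cite{dhm}]\label{th:1}
If $\psi:B\to\R^\nu$ is continuous and $\eta:\R^\nu\to L^\infty([0,1])$ is arbitrary, then $\sup_{f\in B}\|f-\eta(\psi(f))\|_\infty\ge\frac1{2\nu}$.
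\end{theor}

The constant is sharp: cut $[0,1]$ into $\nu$ equal cells and record the value of $f$ at the center of each cell.

The \emph{standard network} of width $M$ and depth $N$ computes
$$\eta_{M,N}(\theta)=A_{N+1}\circ\sigma\circ A_N\circ\dots\circ\sigma\circ A_1.$$
Here $\sigma(x)=\max(0,x)$ acts coordinatewise, the maps $A_j$ are affine, $A_1,\dots,A_N$ take values in $\R^M$, and $\theta$ is the list of all their coefficients, called weights. With one input and one output there are $\nu_{M,N}=M^2(N-1)+M(N+2)+1$ weights. Yarotsky \cite{yar17q} introduced the quantity
$$\dc(M,N)=\inf_{\substack{\psi:B\to\R^{\nu_{M,N}}\\ \psi\text{ continuous}}}\ \sup_{f\in B}\|f-\eta_{M,N}(\psi(f))\|_\infty$$
as the baseline against which the gain from discontinuous weight selection is measured. He showed that at width 5 this gain is at least of order $\ln N$, and later \cite{yar18} that at a larger fixed width it is of order $N$.

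The baseline itself has order $1/N$, but to our knowledge its asymptotic value has not been studied. Theorem \ref{th:1} allows at most $M(M+1)$ function values per layer. The known constructions store far fewer, in part because they reserve one row of units for the input and another for a partial sum. The interpolating subnetwork in \cite{yar17q} stores one value per layer, and the same scheme can store $M-2$. For $M\ge8$, Daubechies \emph{et al.} \cite[Lemma 3.4]{ddfhp} realize $\frac12(M-2)\lfloor\frac{M-2}6\rfloor\approx M^2/12$ free breakpoints per layer. Other constructions that reach the order $M^2$ up to a constant factor appear in \cite{syz,nagler}. At width 5 these bounds place $\dc$ asymptotically between $\frac1{60N}$ and $\frac1{6N}$.

Our main result is that the right number of values per layer is exactly $M^2$.

\begin{theor}\label{th:2}
There is an absolute constant $c$ such that for all $M\ge3$ and $N>c(M+\ln N)$,
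$$\frac1{2M^2N}\le\dc(M,N)\le\frac1{2M^2\big(N-c(M+\ln N)\big)}.$$
The upper bound holds even if the weights are required to be affine functions of finitely many values of $f$.
\end{theor}

In particular, $\dc(5,N)\sim\frac1{50N}$. One weight per unit is lost to the symmetry $\sigma(\lambda x)=\lambda\sigma(x)$, $\lambda>0$, and asymptotically nothing else is lost. Transporting the input and the result through the network costs nothing to leading order, even at width 3. The proof also determines how many real labels the network can fit.

\begin{corol}\label{cor}
Let $n(M,N)$ be the largest $n$ such that the standard network can take arbitrary real values at the points $\frac{j-1/2}n$, $j=1,\dots,n$. Under the assumptions of Theorem \ref{th:2},
$$M^2\big(N-c(M+\ln N)\big)\le n(M,N)\le M^2N.$$
\end{corol}

The same count governs other classes. Write $\dc(\mathcal F;M,N)$ for the error defined as above with $B$ replaced by $\mathcal F$. Let $W_r$ be the unit ball of $W^{r,\infty}([0,1])$ in the norm $\max_{k\le r}\|f^{(k)}\|_\infty$. Let $B_d$ be the set of functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty$; for this class the network has $d$ inputs. Recall the Favard constants
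$$K_r=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},\qquad K_1=\frac\pi2,\quad K_2=\frac{\pi^2}8,\quad K_3=\frac{\pi^3}{24},\ \dots$$

\begin{theor}\label{th:3}
Let $M$ be fixed and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $r\ge2$ and $M\ge7$, then $\ \dc(W_r;M,N)=(1+o(1))\,K_r\,(\pi M^2N)^{-r}$.
\item[(b)] If $d\ge2$ and $M\ge d+6$, then $\ \dc(B_d;M,N)=(\frac12+o(1))\,(M^2N)^{-1/d}$.
\end{enumerate}
\end{theor}

These are the errors of optimal spline approximation with $M^2N$ coefficients. We place no restriction on the magnitude of the weights, and we leave open the constant at width 2.

The rest of the paper contains the proofs. Several ingredients are known. The bound on the dimension of the set of network functions that comes from rescaling appears in \cite{glmw}. Sawtooth functions and fast squaring come from \cite{telg,yar17e}. The computation of a running maximum by one unit per layer comes from \cite{hs}, and the splitting of indices into residue classes is used as in \cite{yar17q,yar18}. The new ingredient is Lemma \ref{lm:max}, which shows that $M$ running maxima, each needed on its own part of the domain, can share the same $M$ units.

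\section{Proof of Theorem \ref{th:2}}
The proof has five steps. Step 1 gives the lower bound. Step 2 collects functions that can be computed at logarithmic depth. Step 3 shows that one layer can perform $M$ maximizations with arbitrary affine functions of $M-1$ variables. Step 4 packs $M$ values of $f$ into each of these affine functions, and Step 5 assembles the network.

\paragraph{Step 1: The lower bound.}
For later use we allow $d$ inputs, and put
$$D=M^2(N-1)+(d+1)M+1.$$

\begin{lemma}\label{lm:low}
Let $n>D$ and $x_1,\dots,x_n\in[0,1]^d$.
\begin{enumerate}
\item[(a)] The vectors $(\eta_{M,N}(\theta)(x_j))_{j=1}^n$ form a set of measure zero in $\R^n$.
\item[(b)] Let $y\mapsto f_y$ be a linear map with $f_y(x_j)=y_j$ for all $j$, and let $f_y\in\mathcal F$ whenever $\|y\|_\infty\le\rho$. Then $\dc(\mathcal F;M,N)\ge\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Go through the hidden layers in order. Normalize the incoming weight vector of each unit, including the bias, to length one, and compensate in its outgoing weights. If the incoming vector is zero, replace it by any unit vector and set the outgoing weights to zero. The function is unchanged. The weights now lie in $(S^d)^M\times(S^M)^{M(N-1)}\times\R^{M+1}$, a manifold of dimension $D<n$. The vector of values is a locally Lipschitz function of the weights, so its range has measure zero.

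(b) Suppose that a continuous $\psi$ has error $\epsilon<\rho$. The map $\Psi(y)=(\eta_{M,N}(\psi(f_y))(x_j))_{j}$ is continuous on $[-\rho,\rho]^n$ and satisfies $\|\Psi(y)-y\|_\infty\le\epsilon$. If $\|y^*\|_\infty\le\rho-\epsilon$, then $y\mapsto y^*+y-\Psi(y)$ maps this cube into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(y)=y^*$. So the range of $\Psi$ contains a cube, contrary to (a).
\end{proof}

For $\mathcal F=B$ take the $D+1$ points $0,\frac1D,\dots,1$, the piecewise linear interpolant $f_y$, and $\rho=\frac1{2D}$. Since $D\le M^2N$ for $d=1$ and $M\ge3$, the lower bound in Theorem \ref{th:2} follows.

\paragraph{Step 2: Folding.}
We will build networks by concatenation, using two conventions. First, affine operations on the outputs of a layer are free, since they can be absorbed into the next layer. Second, a unit can \emph{carry} a bounded number, by adding a large constant before $\sigma$ and subtracting it afterwards. All inputs and parameters below range over compact sets, so these constants can be fixed independently of the parameters.

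For $t\ge0$ and integer $g\ge0$ define
$$s(t)=\dist(t,2\Z),\qquad q(t)=\sum_{i\ge1}\sigma(t-i),\qquad q_g(t)=\sum_{i=1}^g(t-i).$$
The function $q$ is the piecewise linear interpolant of $t(t-1)/2$ at the integers, and $q_g$ is its affine piece on $[g,g+1]$. Since $q(t)-q_g(t)=\sum_{i=1}^g\sigma(i-t)+\sum_{i>g}\sigma(t-i)$, we have
\begin{equation}\label{eq:gap}
q(t)-q_g(t)\ge\dist(t,[g,g+1]),\quad\text{with equality if this distance is at most }1.
\end{equation}

Let $0\le t\le2^k$ and $s_j=\dist(t,2^j\Z)$. Then $s_{k+1}=t$, $s_1=s(t)$, and
\begin{equation}\label{eq:fold}
s_j=s_{j+1}-2\sigma(s_{j+1}-2^{j-1}),\qquad q(t)=\frac{2^k-1}2\,t-\sum_{j=1}^k2^{j-2}s_j.
\end{equation}
The second identity holds because the interpolants of $t(t-1)/2$ with steps $2^j$ and $2^{j-1}$ differ by $2^{j-2}s_j$. Thus $k$ layers with two units each compute $s(t)$. With a third unit per layer we can at the same time add any fixed multiple of $q(t)$ to a carried number. We call this procedure \emph{folding}.

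\paragraph{Step 3: $M$ maximizations in one layer.}
The idea is as follows. We place the input on the boundary of the orthant $\R_+^M$ and apply layers that are close to the identity. On the facet $\{z_i=0\}$, the $i$th unit sits at its kink and updates a running maximum, while the other $M-1$ units transport the input. On another facet the roles are exchanged. In this way every unit computes for some inputs.

Write points of $\R^{M-1}$ as $v=(\tau,u_3,\dots,u_M)$.

\begin{lemma}\label{lm:max}
Let $M\ge3$ and let $\Omega\subset[0,M]\times\R^{M-2}$ be compact. For $1\le i\le M$ and $1\le j\le L$ let $\ell_{ij}$ be an affine function on $\R^{M-1}$ whose coefficients depend affinely on a parameter $y\in[-1,1]^n$. Put $\mu_i=\max_j\ell_{ij}$.

For every $\delta>0$ there is a network of width $M$ and depth $L+2M-2$, with weights affine in $y$, that maps each $v\in\Omega$ to a vector $(\tau',u_3',\dots,u_{M-1}',H)$ such that $|\tau'-\tau|\le\delta$, $|u_i'-u_i|\le\delta$, and
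\begin{equation}\label{eq:H}
\min_{i\in I(\tau)}\mu_i(v)-\delta\le H\le\max_{i\in I(\tau)}\mu_i(v)+\delta,
\end{equation}
where $I(\tau)=\{1\le i\le M:\dist(\tau,[i-1,i])\le\delta\}$.
\end{lemma}
\begin{proof}
We may assume that all $\ell_{ij}\ge0$ on $\Omega$ for all $y$, by adding a common constant and subtracting it from $H$ at the end.

\emph{Entering the orthant.} Choose $\kappa>0$ with $\kappa|u_i|\le\delta/4$ on $\Omega$. Set $u_1=u_2=0$ and
$$\lambda_i(v)=q_{i-1}(\tau)+\kappa u_i,\qquad z_i^0=\max_{1\le k\le M}\lambda_k(v)-\lambda_i(v),\qquad i=1,\dots,M.$$
The vector $z^0$ is computed by $M-1$ layers. In each of them, $M-1$ units carry $v$ and the remaining unit updates the maximum by $\max(a,\lambda_k)=\lambda_k+\sigma(a-\lambda_k)$. By construction and by \eqref{eq:gap},
\begin{equation}\label{eq:z0}
\min_iz_i^0=0,\qquad z_i^0\ge\dist(\tau,[i-1,i])-\delta/2.
\end{equation}
Moreover $v=V(z^0)$, where $V:\R^M\to\R^{M-1}$ is the affine map given by
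\begin{equation}\label{eq:V}
\tau=1+z_1-z_2,\qquad u_i=\kappa^{-1}\big(z_1-z_i-q_{i-1}(\tau)\big),\quad i=3,\dots,M.
\end{equation}

\emph{The main layers.} Let $\ell_j=(\ell_{1j},\dots,\ell_{Mj})$ and $\ell_0=0$. For a small $\epsilon>0$ define $L$ layers by
\begin{equation}\label{eq:layer}
z^j=\sigma\Big(z^{j-1}+\epsilon\,(\ell_{j-1}-\ell_j)\big(V(z^{j-1})\big)\Big),\qquad j=1,\dots,L.
\end{equation}
We claim that, coordinatewise,
\begin{equation}\label{eq:ind}
z^j+\epsilon\ell_j(v)=\max\big(z^0,\epsilon\ell_1(v),\dots,\epsilon\ell_j(v)\big)+O(\epsilon^2).
\end{equation}
Here and in the rest of this proof, the $O$-terms refer to $\epsilon\to0$ with everything else fixed, and are uniform in $v$ and $y$.

For $j=0$ the claim is trivial. Suppose it holds for $j-1$. Since $z^0\ge0$, it gives $z^{j-1}=z^0+O(\epsilon)$, and hence $V(z^{j-1})=v+O(\epsilon)$. So we may replace $V(z^{j-1})$ by $v$ in \eqref{eq:layer} at a cost of $O(\epsilon^2)$. The identity $\sigma(a-b)+b=\max(a,b)$ then gives
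$$z^j+\epsilon\ell_j(v)=\max\big(z^{j-1}+\epsilon\ell_{j-1}(v),\ \epsilon\ell_j(v)\big)+O(\epsilon^2),$$
which proves \eqref{eq:ind}. Consequently the vector $w=z^L+\epsilon\ell_L(V(z^L))$, an affine function of $z^L$, satisfies
\begin{equation}\label{eq:w}
w_i=\max\big(z_i^0,\epsilon\mu_i(v)\big)+O(\epsilon^2).
\end{equation}

\emph{Reading the result.} In $M-1$ further layers we carry $w_1,\dots,w_{M-1}$. The remaining unit computes $\min_iw_i$, starting from $w_M$ and using $\min(a,w_k)=w_k-\sigma(w_k-a)$. We output $H=\epsilon^{-1}\min_iw_i$. For $\tau',u_3',\dots,u_{M-1}'$ we take the corresponding coordinates of $V(w)=v+O(\epsilon)$; by \eqref{eq:V} they do not involve $w_M$.

Choose $i_0$ with $z_{i_0}^0=0$. Then $i_0\in I(\tau)$ by \eqref{eq:z0}, and $H\le\mu_{i_0}(v)+O(\epsilon)$ by \eqref{eq:w}. Next let $i_1$ minimize $w_i$. By \eqref{eq:w} we have $H\ge\mu_{i_1}(v)-O(\epsilon)$ and $z_{i_1}^0\le w_{i_0}+O(\epsilon^2)=O(\epsilon)$. So $i_1\in I(\tau)$ for small $\epsilon$, again by \eqref{eq:z0}. All the required inequalities therefore hold if $\epsilon$ is small enough.

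Finally, $y$ enters only the layers \eqref{eq:layer} and the layer after them, and it enters their weights affinely.
\end{proof}

\paragraph{Step 4: $M$ values in one affine function.}
Fix $L\ge1$ and put
$$G=ML,\qquad n=M^2L,\qquad x_j=\frac{j-1/2}n\quad(j=1,\dots,n).$$
The $x_j$ are the centers of $n$ equal cells. We collect the cells into $G$ groups $X_g=[\frac gG,\frac{g+1}G]$, $0\le g<G$, of $M$ cells each. Given $y\in[-1,1]^n$, we will interpolate the values $y_j$ separately in each group.

We first change the variable so that the two outer half-cells of each group become very short. This avoids a loss from extrapolation. Let $b=\frac1{2M}$. For $|\alpha|<1$ the map
$$T_{\xi_0,\alpha}(\xi)=\xi+\alpha\,\sigma\big(b-\dist(\xi-\xi_0,\Z)\big)$$
is an increasing homeomorphism of $\R$ that commutes with integer shifts. It moves $\xi_0$ by $\alpha b$ and fixes all points outside $(\xi_0-b,\xi_0+b)+\Z$. For a small $\beta\in(0,1)$ put
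$$t(x)=T(Gx),\qquad T=T_{1-2b,\,1/2}\circ T_{1-b,\,1-\beta}\circ T_{2b,\,-1/2}\circ T_{b,\,\beta-1}.$$
Since $M\ge3$, the map $T$ fixes all multiples of $b$ in $[0,1]$ except four:
$$T(b)=\beta b,\quad T(2b)=\tfrac32b,\quad T(1-2b)=1-\tfrac32b,\quad T(1-b)=1-\beta b.$$
Define knots $c_1=0$, $c_k=(2k-1)b$ for $1<k<M$, and $c_M=1$. Then $t$ maps $X_g$ homeomorphically onto $[g,g+1]$, and it sends
\begin{enumerate}
\item the boundary between the $k$th and $(k+1)$th cells of $X_g$ to $g+\frac12(c_k+c_{k+1})$;
\item the center of the $k$th cell to $g+c_k$ if $1<k<M$, and to the point of $[g,g+1]$ at distance $\beta b$ from $g+c_k$ if $k=1$ or $k=M$.
\end{enumerate}

Next consider the features
$$u_i(t)=\sigma\big(s(t)-c_{i-1}\big),\qquad i=3,\dots,M.$$
On $[g,g+1]$ the function $s(t)$ equals $t-g$ or $g+1-t$, and the knots are symmetric about $\frac12$. Hence $1,t,u_3(t),\dots,u_M(t)$ form a basis of the continuous piecewise linear functions on $[g,g+1]$ with knots $g+c_k$. So there is a unique affine function $\widehat P_g$ on $\R^{M-1}$ such that
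$$P_g(t):=\widehat P_g\big(t/L,u_3(t),\dots,u_M(t)\big)$$
satisfies $P_g(g+c_k)=y_{gM+k}$ for $k=1,\dots,M$. Its coefficients are linear in $y$. The formula defines $P_g$ on all of $[0,G]$, where it is bounded and Lipschitz uniformly in $y$.

If $x$ lies in a closed outer half-cell of $X_g$ adjacent to the center $x_j$, then $t(x)$ is within $\beta b$ of the corresponding end knot, and $|P_g(t(x))-y_j|\le2\beta/3$. Together with property 2 this gives
\begin{equation}\label{eq:nodes}
|P_g(t(x_j))-y_j|\le\beta\qquad\text{for all }x_j\in X_g.
\end{equation}
Any other $x\in X_g$ lies between two neighboring centers $x_j,x_{j'}$ of the group. Say that $e=|x-x_j|\le\frac1{2n}$. By properties 1 and 2, $P_g(t(x))=(1-\lambda)y_j+\lambda y_{j'}$ with $0\le\lambda\le\frac12$. If $y_j=f(x_j)$ for all $j$ with $f\in B$, this differs from $f(x)$ by at most $(1-\lambda)e+\lambda(\frac1n-e)\le\frac1{2n}$. For such $y$ we conclude that
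\begin{equation}\label{eq:err}
|P_g(t(x))-f(x)|\le\frac1{2n}+\beta\qquad\text{for all }x\in X_g.
\end{equation}

\paragraph{Step 5: Assembling the network.}
The network will also transport $M-3$ additional numbers, which we need only in Section \ref{sec:3}.

\begin{lemma}\label{lm:table}
Let $M\ge3$, $L\ge1$, $n=M^2L$ and $\gamma>0$. There is a network of width $M$ and depth at most $L+4M+6\log_2(ML)+15$, with weights affine in $y\in[-1,1]^n$, that maps each $(x,p)\in[0,1]\times[-1,1]^{M-3}$ to a pair $(F,p')$ with the following properties:
\begin{enumerate}
\item[(a)] $|F|\le2$ and $\|p'-p\|_\infty\le\gamma$;
\item[(b)] if $x=x_j$, then $|F-y_j|\le\gamma$;
\item[(c)] if $y_j=f(x_j)$ for all $j$ with $f\in B$, then $|F-f(x)|\le\frac1{2n}+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use small positive constants $\beta,\rho,\zeta,\delta$, chosen in this order. They do not affect the depth. Let $C$ bound all $|P_g|$ on $[0,G]$ for all $y$, and put $R=2C/\rho$. We apply Lemma \ref{lm:max} to
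$$\ell_{ij}(v)=\widehat P_g(v)+R\,q_g(L\tau),\qquad g=(i-1)L+j-1.$$
Thus the $i$th maximum runs over the \emph{block} of those $g$ for which $[g,g+1]\subset[(i-1)L,iL]$. The large term $Rq_g$ makes this maximum select the group containing the input.

Write $p=(p_3,\dots,p_{M-1})$ and $p_M=0$. Let $k=\lceil\log_2(2G+2)\rceil\le\log_2G+3$. The network has six parts.
\begin{enumerate}
\item Compute $t=t(x)$, using $\dist(\xi-\xi_0,\Z)=\frac12s(2(\xi-\xi_0+1))$. One unit carries $\xi$, two units fold, and $M-3$ units carry $p$. This takes $4(k+1)$ layers.
\item Compute $s(t)$ while carrying $t$ and $p$. This takes $k$ layers.
\item Form $v=(t/L,\ u_3(t)+\zeta p_3,\dots,u_M(t)+\zeta p_M)$. Only $M-1$ numbers need to be carried, so the free unit can compute one $u_i(t)$ per layer. This takes $M-2$ layers.
\item Apply the network of Lemma \ref{lm:max} to $v$, obtaining $\tau'$, $u_i'$ and $H$. This takes $L+2M-2$ layers.
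\item Fold $t'=L\tau'$ while carrying the $u_i'$, obtaining $s(t')$ and $F=H-Rq(t')$. This takes $k$ layers.
\item Compute $p_i'=\zeta^{-1}(u_i'-u_i(t'))$, one per layer as in part 3. This takes $M-3$ layers.
\end{enumerate}
The total depth is $L+4M+6k-3$, within the stated bound. If $t'$ falls slightly below 0, we understand $s(t')$ and $q(t')$ as given by \eqref{eq:fold}. These formulas are Lipschitz in $t'$, so replacing $t'$ by $t$ changes $F$ by $O(\delta)$, and $p'=p+O(\delta/\zeta)$.

To estimate $F$, put
$$E_g=P_g(t)-R\big(q(t)-q_g(t)\big),\qquad J=\{0\le g<G:\dist(t,[g,g+1])\le\rho\}.$$
The set $J$ is nonempty, and
$$\mu_i(v)-Rq(t)=\max_{g\text{ in block }i}E_g+O(\zeta).$$
By \eqref{eq:gap}, we have $E_g\le P_g(t)$ for $g\in J$, and $E_g\le C-R\rho=-C$ for $g\notin J$. So every $E_g$ is at most $\max_{g\in J}P_g(t)$. In the other direction, if $i\in I(t/L)$, then block $i$ contains an index $g$ with $\dist(t,[g,g+1])\le L\delta$. When $L\delta\le\rho\le1$, this $g$ belongs to $J$, and $E_g\ge P_g(t)-RL\delta$ by \eqref{eq:gap}. Now \eqref{eq:H} shows that if $\zeta$ and then $\delta$ are small enough, we have $\|p'-p\|_\infty\le\gamma$ and
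\begin{equation}\label{eq:F}
\min_{g\in J}P_g(t(x))-\rho\le F\le\max_{g\in J}P_g(t(x))+\rho.
\end{equation}

It remains to choose $\beta$ and $\rho$. Take $\beta=\min(\gamma,1)/2$. Since $t(x)$ is a homeomorphism, the condition $g\in J$ forces $\dist(x,X_g)\to0$ uniformly as $\rho\to0$. The functions $P_g\circ t$ and $f$ are uniformly Lipschitz, and $|P_g\circ t|\le1$ on $X_g$. So for small $\rho$, \eqref{eq:F} gives $|F|\le2$, and together with \eqref{eq:err} it gives (c). If $x=x_j$ and $\rho<\beta b$, then $J$ consists only of the group containing $x_j$, and (b) follows from \eqref{eq:nodes} for $\rho\le\gamma/2$.
\end{proof}

Now take $L=\lfloor N-4M-6\log_2(MN)-15\rfloor$. For a suitable absolute $c$ we have $L\ge N-c(M+\ln N)>0$. Apply Lemma \ref{lm:table} with $p=0$ and $y_j=f(x_j)$, and add carrying layers to reach depth $N$. Since $\gamma$ is arbitrary, $\dc(M,N)\le\frac1{2M^2L}$. This proves Theorem \ref{th:2}.

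For Corollary \ref{cor}, the upper bound is Lemma \ref{lm:low}(a). For the lower bound take $\gamma=\frac12$ in Lemma \ref{lm:table}(b). The fixed point argument of Lemma \ref{lm:low}(b) shows that every vector in $[-\frac12,\frac12]^n$ is attained exactly at $x_1,\dots,x_n$. Rescaling the output layer gives all of $\R^n$.

\section{Proof of Theorem \ref{th:3}}\label{sec:3}
Here the approximation at one point depends on several stored values. We first show that they can be read in succession with no asymptotic loss of depth. We then combine this with classical results on splines. In this section, constants in $O$-terms may depend on $M$, $d$, $r$ and the function $\varphi$ below.

\paragraph{Step 1: Sums of shifts.}
Let $\varphi$ be a finite sum of the form
\begin{equation}\label{eq:phi}
\varphi(\xi)=\sum_l\alpha_l\,\sigma(b_l-|\xi|)^{a},\qquad b_l>0,\quad a\in\{1,2,\dots\},
\end{equation}
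and let $\Phi(x)=\prod_{k=1}^d\varphi(x_k)$ for $x=(x_1,\dots,x_d)$.

\begin{lemma}\label{lm:shift}
Let $d,r\ge1$ and $M\ge d+6$. For every $m\ge2$ there is a network of width $M$ and depth $m^d/M^2+O(m^{d-1}+\ln m)$, with weights affine in the coefficients $y_j\in[-1,1]$, that approximates
$$S(x)=\sum_{j\in\Z^d}y_j\Phi(mx-j)$$
on $[0,1]^d$ with uniform error $O(m^{-r-1})$.
\end{lemma}
\begin{proof}
Fix an integer $Q\ge4\max_lb_l$. Write $S=\sum_eS_e$ over $e\in\{-Q,\dots,-1\}^d$, where $S_e$ contains the terms with $j\equiv e\pmod Q$. Fix $e$ and put
$$\xi_k=\frac{mx_k-e_k}Q,\qquad m'=\lceil m/Q\rceil+2,\qquad\Pi(x)=\prod_{k=1}^d\varphi\big(Q\dist(\xi_k,\Z)\big).$$
Then $0\le\xi_k\le m'-1$ on the cube. The function
$$\iota(\xi)=2\big(q(\xi+\tfrac34)-q(\xi+\tfrac14)\big),\qquad\xi\ge0,$$
is nondecreasing and equals the integer $i$ whenever $|\xi-i|\le\frac14$.

If $\Pi(x)=0$, then $S_e(x)=0$. If $\Pi(x)\ne0$, then each $\xi_k$ is within $\frac14$ of the integer $i_k=\iota(\xi_k)$, and $S_e(x)=y_{e+Qi}\,\Pi(x)$ with $i=(i_1,\dots,i_d)$. In this case the required coefficient is determined by the integer address
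$$A(x)=\sum_{k=1}^d\iota(\xi_k)\,(m')^{k-1}.$$
For all $x$ in the cube, $A(x)$ is a real number in $[0,(m')^d-1]$.

Take $L=\lceil(m')^d/M^2\rceil$ and $n=M^2L$. Store the coefficients $y_{e+Qi}$, $i\in\{0,\dots,m'-1\}^d$, in a network from Lemma \ref{lm:table}, in the order of their addresses and padded with zeros. The stage for $e$ receives $x$ and a partial sum, and does the following.
\begin{enumerate}
\item It computes $A(x)$ by folding. This needs $d+4$ units per layer and $O(\ln m)$ layers.
\item It applies Lemma \ref{lm:table} to the input $(A(x)+\frac12)/n$. The point $x$ and the rescaled partial sum are passed as $p$, which is possible since $d+1\le M-3$. The returned copy $x'$ of $x$ is clipped to $[0,1]^d$ in two layers. By Lemma \ref{lm:table}(a),(b), and since $\Pi$ has Lipschitz constant $O(m)$,
$$F\,\Pi(x')=S_e(x)+O(m\gamma).$$
\item It adds $F\,\Pi(x')$ to the partial sum, with error $O(m^{-r-1})$, and passes on $x'$.
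\end{enumerate}

We check that part 3 needs only $O(\ln m)$ layers of width $d+6$. Carrying $x'$, $F$ and the partial sum leaves four free units. By \eqref{eq:phi}, $F\,\Pi$ is a linear combination of $O(1)$ products. Each consists of $F$ and $ad$ bounded factors $\sigma(b_l-Q\dist(\xi_k,\Z))$. We form these products one factor at a time. A factor is obtained by folding with two units while a third carries the current product. Two bounded numbers are multiplied as in \cite{yar17e}, by $4YZ=(Y+Z)^2-(Y-Z)^2$ and an affine rescaling of
$$t^2=2\cdot4^{-k}q(2^kt)+2^{-k}t+O(4^{-k}),\qquad0\le t\le1,$$
with $k=O(\ln m)$. Three units compute one square while the fourth carries the argument of the other.

There are $Q^d=O(1)$ stages. Each moves $x$ by at most $\gamma$, and each $S_e$ has Lipschitz constant $O(m)$. With $\gamma=m^{-r-2}$ the total error is therefore $O(m^{-r-1})$. The total depth is
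$$Q^d\big((m')^d/M^2+O(\ln m)\big)=m^d/M^2+O(m^{d-1}+\ln m).$$
\end{proof}

\paragraph{Step 2: Smooth functions.}
Let $\varphi_r$ be the centered cardinal B-spline of degree $r-1$, that is, the $r$-fold convolution of the indicator of $[-\frac12,\frac12]$. For $r\ge2$ it has the form \eqref{eq:phi}:
$$\varphi_r(\xi)=\frac1{(r-1)!}\sum_{0\le l<r/2}(-1)^l\binom rl\sigma\Big(\frac r2-l-|\xi|\Big)^{r-1}.$$
We use two classical facts.
\begin{enumerate}
\item[(S1)] (Tikhomirov \cite{tikh}; see also \cite[Chapter 5]{korn}.) Let $f$ be periodic with $\|f^{(r)}\|_\infty\le1$, and let its period be an even multiple of $h$. Consider the periodic spline of degree $r-1$ with equidistant knots of step $h$ that interpolates $f$ at the knots (for even $r$) or midway between them (for odd $r$). It differs from $f$ by at most $K_r(h/\pi)^r$.
\item[(S2)] (Subbotin \cite{subb}, Schoenberg \cite{schoen}.) For every bounded sequence $(y_i)_{i\in\Z}$ there is a unique bounded sequence $(a_j)$ with $\sum_ja_j\varphi_{r+1}(i-j)=y_i$ for all $i$. It satisfies $\|a\|_\infty\le(\pi/2)^rK_r^{-1}\|y\|_\infty$.
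\end{enumerate}
The constant in (S2) arises as follows. The symbol $\sum_j\varphi_{r+1}(j)z^j$ is a positive multiple of a product of factors $(1+\lambda z)(1+\lambda/z)$ with $0<\lambda<1$ \cite{schoen}. So the Laurent coefficients of its reciprocal alternate in sign, and the sum of their absolute values is the reciprocal of the symbol at $z=-1$. By Poisson summation, the symbol at $z=-1$ equals $(2/\pi)^rK_r$.

For the lower bound in (a), extend $y=(y_0,\dots,y_D)$ by zeros, take $a$ from (S2), and put $f_y(x)=\sum_ja_j\varphi_{r+1}(Dx-j)$. Then $f_y(i/D)=y_i$. Differentiating a B-spline series replaces its coefficients by their differences, so $\|f_y^{(k)}\|_\infty\le(2D)^k\|a\|_\infty$ for $k\le r$. If $\|y\|_\infty\le K_r(\pi D)^{-r}$, then $\|a\|_\infty\le(2D)^{-r}$ and $f_y\in W_r$. Lemma \ref{lm:low} gives
$$\dc(W_r;M,N)\ge K_r(\pi D)^{-r}\ge K_r(\pi M^2N)^{-r}.$$

For the upper bound we make $f\in W_r$ periodic. Extend it to $\R$ by its Taylor polynomials of degree $r-1$ at 0 and 1. Multiply the result by $\chi(x/\Lambda)$, where $\chi$ is smooth, equals 1 on $[-\frac12,\frac12]$ and is supported in $(-1,1)$, and $\Lambda\ge2$ is an integer. By the Leibniz rule, the $r$th derivative of the product is $O(1/\Lambda)$ outside $[0,1]$. Fix $\Lambda=\Lambda(r)$ so that this derivative is bounded by 1, and continue the product from $[-\Lambda,\Lambda]$ with period $2\Lambda$.

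Now (S1) with $h=1/m$ gives a spline $\sum_jy_j\varphi_r(mx-j)$ within $K_r(\pi m)^{-r}$ of $f$ on $[0,1]$. Its coefficients are $O(1)$, by (S2) with $r-1$ in place of $r$. They are linear in finitely many values of $f$ and in its derivatives of order less than $r$ at 0 and 1. These derivatives are continuous on $W_r$ in the uniform norm, because $W_r$ is compact in $C^{r-1}([0,1])$.

Apply Lemma \ref{lm:shift} with $d=1$, after dividing the coefficients by a fixed constant and compensating in the output layer. Depth $N$ allows $m=M^2N-O(\ln N)$, so
$$\dc(W_r;M,N)\le K_r(\pi m)^{-r}+O(m^{-r-1})=(1+o(1))\,K_r(\pi M^2N)^{-r}.$$
This proves (a).

\paragraph{Step 3: Several variables.}
For the lower bound in (b), let $m=\lfloor D^{1/d}\rfloor$. The grid $\{j/m:j\in\{0,\dots,m\}^d\}$ has more than $D$ points, and
$$f_y(x)=\sum_jy_j\,\sigma\big(1-2\|mx-j\|_\infty\big)$$
takes the value $y_j$ at $j/m$. The supports of the terms have disjoint interiors, so $f_y\in B_d$ whenever $\|y\|_\infty\le\frac1{2m}$. Lemma \ref{lm:low} gives $\dc(B_d;M,N)\ge\frac12D^{-1/d}$, and $D=M^2N+O(1)$.

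For the upper bound, fix $0<\beta<\frac12$ and take the trapezoid
$$\varphi(\xi)=\frac1{2\beta}\Big(\sigma\big(\tfrac12+\beta-|\xi|\big)-\sigma\big(\tfrac12-\beta-|\xi|\big)\Big).$$
The functions $\Phi(mx-j)$, $j\in\{0,\dots,m\}^d$, are nonnegative and sum to 1 on the cube. Each vanishes unless $\|x-j/m\|_\infty\le(\frac12+\beta)/m$. So the coefficients $y_j=f(j/m)$ give $\|S-f\|_\infty\le(\frac12+\beta)/m$ for all $f\in B_d$. By Lemma \ref{lm:shift} with $r=1$, depth $N$ allows $m=(1-o(1))(M^2N)^{1/d}$, with an additional error $O(m^{-2})$. Hence
$$\limsup_{N\to\infty}\,(M^2N)^{1/d}\,\dc(B_d;M,N)\le\tfrac12+\beta.$$
Letting $\beta\to0$ proves (b).

\end{document}
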